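\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\Poisson}{Poisson}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tail}{tail}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}
\title{Sample Complexity of Sparse Poisson Recovery for Every Sensing Matrix, up to Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many readings of a given array of Poisson sensors are needed to recover a sparse nonnegative signal. Motamedvaziri, Rohban and Saligrama proposed Restricted Likelihood Perturbation (RLP) as a sufficient condition. However, arrays with comparable RLP constants can differ in sample complexity by a factor of the order of the sparsity $k$. We introduce a counting version of RLP and show that it is necessary and sufficient, up to logarithmic factors, for every sensing matrix, background and scale. For support recovery of $k$-sparse signals in $\mathbb{R}^p$ with a minimum amplitude, our bounds differ by a factor $O(\log k+\log\log p)$, and a factor $\log k$ is unavoidable. For $\ell_2$ recovery of nearly sparse signals, they match after logarithmic changes in sparsity, accuracy and sample size. More generally, Fano's lower bound is tight up to logarithms for every compact convex class under every Euclidean loss. Under an arbitrary norm it is tight up to a factor subpolynomial in the metric entropy. The results extend to random sensors with bounded rates. They are information-theoretic: we do not claim that our decoders are efficient, and we show that the $\ell_1$ constrained Maximum Likelihood (ML) decoder can need order $p$ times more data.
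\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{his} paper studies how much data is needed to recover a sparse signal from Poisson counts when the sensing matrix is given and arbitrary. We use the model of Motamedvaziri, Rohban and Saligrama \cite{MRS}. An array of $n$ heterogeneous sensors observes a signal $w^*\in\mathbb{R}_+^p$ and returns independent counts
\begin{equation}\label{model}
y_i\sim\Poisson\big(t(\lambda_{0,i}+a_i^\top w^*)\big),\qquad i=1,\dots,n .
\end{equation}
The background rates $\lambda_{0,i}$ and the matrix $A=[a_1,\dots,a_n]^\top$ are known. The signal has about $k$ significant entries and scale $\|w^*\|_1\le s$. We call $t$ the \emph{exposure}. An integer $t$ corresponds to reading the array $t$ times, that is, to $nt$ measurements in the sense of \cite{MRS}.

The aim of \cite{MRS} was to find one property of $A$ that captures the joint effect of sparsity and scale on sample complexity. Its RLP condition requires the expected log-likelihood to drop whenever a sparse truth is replaced by a distant candidate. This is a condition on pairs of signals. It does not record \emph{how many} truths are nearly explained by the same candidate. An array with one poorly measured component and an array with $k$ of them can have comparable RLP constants, although the second needs order $k$ times more data.

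We replace RLP by a count. Let $\rho$ be the largest number such that, for every candidate and every $r$, at most $e^{r/\rho}$ mutually distant truths have likelihood perturbation at most $r$ at that candidate. Fano's inequality shows that exposure of order $1/\rho$ is necessary. Our contribution is the converse.

\begin{itemize}
\item For exact support recovery with a minimum amplitude, exposure $O((\log k+\log\log p)/\rho)$ suffices (Theorem~\ref{thSupp}).
\item For $\ell_2$ recovery of nearly sparse signals, $1/\rho$ is the sample complexity up to logarithmic changes in sparsity, accuracy and exposure (Theorem~\ref{thL2}).
\item For every compact convex class, $\rho$ determines the minimax error up to logarithms under any Euclidean loss, and up to a subpolynomial factor under any seminorm (Theorem~\ref{thConvex} and Corollary~\ref{corRisk}).
\item The same statements hold for the number of sensors drawn from any distribution with bounded rates, and for independent samples on a finite alphabet (Theorem~\ref{thRandom}).
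\end{itemize}

The fixed-design results assume only that the rates are nonnegative. They need no eigenvalue or incoherence condition and no lower bound on the rates.

The usual upper bounds prove uniform convergence of the likelihood, and so pay for everything that is unknown about the rates. Fano's bound pays only for the ambiguity that matters to the loss. The two costs can be polynomially different, and under Poisson noise the unknown amplitudes also determine which sensors are reliable. We close this gap by tracking the posterior entropy of the target alone.

Section~\ref{PS} sets up the problem and Section~\ref{MR} states the results. Section~\ref{Sk} explains the argument, Section~\ref{TB} gives examples that delimit it, and Section~\ref{AP} contains the proofs.

\subsection{Related Work}
Minimax rates for sparse Poisson recovery are known for particular families of matrices. The follow-up \cite{RMS} to \cite{MRS} treats matrices with a restricted eigenvalue condition whose rates are within constant factors of each other. The results of \cite{Rag,JRW,LR} concern flux-preserving matrices built from restricted isometries or similar designs, and \cite{Hunt} analyzes a weighted LASSO under an eigenvalue condition. For support recovery, matching conditions are known for random ensembles \cite{Wai,AAS}.

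Results that hold for all designs have mostly concerned the fitted rates rather than the signal. Zhang \cite{Zhang} determines the Gaussian prediction risk over $\ell_q$ balls up to a logarithm. The entropy theory of \cite{Bir,YB} applies when the loss is comparable to the Hellinger or Kullback--Leibler distance; see \cite{Com} for arbitrary mixture dictionaries. For an arbitrary $A$, the $\ell_2$ distance between signals is comparable to neither. General quadratic losses are treated in \cite{JN18} for Gaussian noise and a special family of convex sets.

The closest work is on convex models. For one linear functional, two-point bounds are tight \cite{DL,JN09,PW}. For deciding among $M$ convex hypotheses, including Poisson ones, Goldenshluger, Juditsky and Nemirovski \cite{GJN} attain the two-point bound within a factor $O(\log M)$. Chen et al.\ \cite{Chen} bound the sample complexity of convex classes above by the product of two complexity measures and below, roughly, by their maximum. In sparse recovery these gaps can be polynomial in $k$. Theorem~\ref{thSupp} gives a characterization within $O(\log\log M)$, and Theorem~\ref{thConvex} is a vector-valued counterpart of \cite{DL,JN09,PW}.

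Several ingredients of our proof are known. The rate at which a Poisson channel delivers information is classical \cite{GSV}. Passing to a prior, using entropy as a budget, and replacing hypotheses by conditional means are ideas from sequential decision theory \cite{RV,FRSS,Chen}. The use of logarithmically many rounds resembles proofs of the spread lemma \cite{MNSZ}. What we add is a re-quantization between rounds, which turns the counting condition into geometric decay of the entropy.

\subsection{Applications}
The two applications in \cite{MRS} both have a matrix that the experimenter cannot choose.

{\bf 1. Explosive Identification:} The columns of $A$ are measured responses of fluorophores, and the question is which substances are present. Theorem~\ref{thSupp} gives the required exposure. It allows the negative entries caused by quenching.

{\bf 2. eMarketing:} The columns count advertising links, and one may want the weights of only some advertisers. This is a seminorm loss, covered by Theorem~\ref{thConvex}. Unknown direct traffic in a compact convex set can be included through extra columns that the loss ignores.

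\section{Problem Setup}\label{PS}
\subsection{Notation}
Logarithms are natural, and $c,C$ denote positive universal constants. Let
$$\Theta_s=\{w\ge0:\|w\|_1\le s\},\quad \Gamma_k=\{w\ge 0:\|w\|_0\le k\}.$$
We write $\tail_k(w)$ for the sum of all but the $k$ largest entries of $w$, and $\lambda(w)=\lambda_0+Aw$. All signal classes are subsets of $\Theta_s$. We assume that $\lambda(w)\ge0$ on the convex hull of the class.

Put $\phi(x,y)=x\log(x/y)-x+y$, with $\phi(0,y)=y$ and $\phi(x,0)=\infty$ for $x>0$. The \emph{likelihood perturbation} of a truth $w$ at a candidate $v$ is
$$D(w\|v)=\sum_{i=1}^n\phi(\lambda_i(w),\lambda_i(v)).$$
The Kullback--Leibler divergence between the corresponding laws in \eqref{model} is $tD(w\|v)$. The RLP condition of \cite{MRS} with constant $\beta$ reads
\begin{equation}\label{RLP}
D(w\|v)\ge n\beta\|w-v\|_2^2,\quad w\in\Gamma_k\cap\Theta_s,\ v\in\Theta_s .
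\end{equation}

\subsection{Problem Formulation}
A recovery problem consists of a class $\cS$, a pseudometric $d$ and an accuracy $\epsilon\ge0$. Exposure $t$ \emph{suffices} if some decoder $\widehat w$, possibly randomized, satisfies
$$\Pr\nolimits_w\{d(\widehat w,w)\le\epsilon\}\ge 3/4\quad\text{for all } w\in\cS .$$
The \emph{sample complexity} $t^*(\cS,\epsilon)$ is the infimum of such $t$.

We use two kinds of loss. In \emph{estimation}, $d(w,v)=\|w-v\|$ for a seminorm and $\epsilon>0$. The seminorm is \emph{Euclidean} if $\|x\|=\|Gx\|_2$ for some matrix $G$. In \emph{identification}, $\cS$ is a finite union of disjoint cells, $d$ is $0$ within a cell and $1$ across cells, and $\epsilon=0$.

\section{Main Results}\label{MR}
\subsection{Counting Likelihood Perturbation}
A finite set $W$ is \emph{separated} if $d(w,w')>2\epsilon$ for all distinct $w,w'\in W$.

\begin{definition}
The counting likelihood perturbation is
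$$\rho(\cS,\epsilon)=\inf_{v,\,W}\ \frac{\max_{w\in W}D(w\|v)}{\log|W|},$$
where $v\in\conv\cS$, and $W\subset\cS$ is separated with $|W|\ge2$.
\end{definition}

Like RLP, this quantity depends only on the rate vectors. It involves no exposure, prior or decoder.

\subsection{Support Recovery}
Let $1\le k<p$ and $0<\theta\le s/k$. For each set $S$ of $k$ indices, the signals in $\Theta_s$ that vanish off $S$ and are at least $\theta$ on $S$ form a convex cell. Support recovery is identification among these $M=\binom pk$ cells.

\begin{theorem}\label{thSupp}
Consider identification among any $M\ge2$ disjoint convex cells with union $\cS$. Let $L_1=1+\lceil\log\max(1,\log M)\rceil$. Then
$$\frac1{6\rho(\cS,0)}\le t^*(\cS,0)\le\frac{300L_1}{\rho(\cS,0)} .$$
For support recovery, $L_1\le C(1+\log k+\log\log (ep))$.
\end{theorem}

{\bf Remark:} RLP gives one way to bound $\rho$. Under \eqref{RLP}, two signals with perturbation at most $r$ at the same $v$ have squared distance at most $4r/(n\beta)$. Their supports then differ by at most $2r/(n\beta\theta^2)$ swaps. At most $p^{2m}$ supports lie within $m$ swaps of a given one, so $\rho\ge n\beta\theta^2/(4\log p)$. $\square$

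\subsection{Recovery in $\ell_2$}
We use the class of nearly sparse signals
$$\cS(k,\epsilon)=\{w\in\Theta_s:\ \tail_k(w)\le\sqrt k\,\epsilon\}.$$
It contains $\Gamma_k\cap\Theta_s$, and its tail allowance is the usual one in stable recovery \cite{CRT}. For the $\ell_2$ loss, abbreviate
$$t^*(k,\epsilon)=t^*(\cS(k,\epsilon),\epsilon),\quad \rho(k,\epsilon)=\rho(\cS(k,\epsilon),\epsilon).$$

\begin{theorem}\label{thL2}
Let $L_2=\lceil\log(ek\log(ep(1+2s/\epsilon)))\rceil$ and $k'=1296L_2k$. Then
$$t^*(k,\epsilon)\ge\frac1{6\rho(k,\epsilon)},\qquad
t^*\big(k,12\sqrt{L_2}\,\epsilon\big)\le\frac{CL_2}{\rho(k',\epsilon)} .$$
\end{theorem}

Thus $1/\rho(k',\epsilon)$ lies between $t^*(k,12\sqrt{L_2}\epsilon)/(CL_2)$ and $6t^*(k',\epsilon)$. The dimension and the scale enter this slack only through a double logarithm. The tail allowance in the definition of $\rho(k',\epsilon)$ cannot be removed (Proposition~\ref{prTail}).

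One consequence is that a comparison of likelihood perturbations transfers recovery guarantees from any other noise model.

\begin{corollary}\label{corTransfer}
Let $(P_w)_{w\in\Theta_s}$ be any family of distributions with $\KL(P_w\|P_v)\le tD(w\|v)$ for all $w,v\in\Theta_s$. If one observation from $P_w$ suffices for support recovery, then so does Poisson exposure $1800L_1t$. If it suffices for accuracy $\epsilon$ on $\cS(k',\epsilon)$, then $t^*(k,12\sqrt{L_2}\epsilon)\le CL_2t$.
\end{corollary}

The hypothesis holds for independent Gaussian observations with means $\lambda_i(w)$ and variances $\max_{v\in\Theta_s}\lambda_i(v)/t$. Gaussian guarantees for a matrix therefore carry over to Poisson noise, even when nearly all counts are zero and no normal approximation is available.

\subsection{Convex Classes and General Losses}
The next result applies to $\Theta_s$ and to each of its compact convex subsets.

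\begin{theorem}\label{thConvex}
Let $\cC$ be compact and convex, and fix a seminorm. Suppose that $\cC$ is covered by at most $e^H$ balls of radius $2\epsilon$, where $H\ge1$. Then $t^*(\cC,\epsilon)\ge1/(6\rho(\cC,\epsilon))$. For every integer $J\ge1$, exposure
$$100\,J H^{1/J}/\rho(\cC,\epsilon)$$
suffices for accuracy $2^{J+2}\epsilon$. If the seminorm is Euclidean, it suffices for accuracy $12\sqrt J\epsilon$.
\end{theorem}

We can restate this at a fixed exposure $t$. Let $\epsilon^*(t)$ be the infimum of the accuracies for which $t$ suffices. Let
$$\epsilon_F(t)=\sup\{\epsilon>0:\ 6t\rho(\cC,\epsilon)<1\}$$
be the lower bound given by Fano's method.

\begin{corollary}\label{corRisk}
Let $\cC$ be compact and convex, with positive diameter, and covered by at most $e^H$ balls of radius $\epsilon_F(t)$, where $H\ge1$. For a Euclidean seminorm,
$$\epsilon_F(t)\le\epsilon^*(t)\le C\log^{3/2}(eH)\,\epsilon_F(t).$$
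For any seminorm, the same holds with the factor $\exp(C\sqrt{\log(eH)})$ in place of $C\log^{3/2}(eH)$.
\end{corollary}

Note that $H$ is already the logarithm of a covering number. For the $\ell_2$ loss on $\Theta_s$, one may take $H=1+p\log(1+2s/\epsilon_F)$.

\subsection{Random Design}
In the next theorem $t$ is an integer sample size.

\begin{theorem}\label{thRandom}
In each of the following models, the lower bounds of Theorems \ref{thSupp}--\ref{thConvex} are unchanged, and their sufficient sample sizes are multiplied by at most $2\kappa$.

(a) We draw $t$ sensors $(\lambda_0,a)$ independently from a known distribution, observe them, and read each once with unit exposure. Almost surely, $0\le\lambda_0+a^\top w\le\lambda_{\max}$ on $\Theta_s$. Here $D(w\|v)=\E\,\phi(\lambda_0+a^\top w,\lambda_0+a^\top v)$ and $\kappa=400\max(1,\lambda_{\max})$.

(b) Each $\lambda(w)$, $w\in\Theta_s$, is a probability vector, and we observe $t$ independent draws from it. Here $\kappa=1$.
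\end{theorem}

For $\lambda_{\max}=O(1)$, part (a) characterizes the number of sensors for every row distribution, with the same logarithmic slack as before. Part (b) covers every compact convex family of distributions on a finite alphabet, with constants that do not depend on the alphabet.

\section{Proof Sketch}\label{Sk}
The lower bounds follow from a form of Fano's inequality.

\begin{lemma}\label{lemFano}
In any observation model, suppose that a decoder succeeds with probability at least $3/4$ at each point of a separated set $W$. Then $\max_{w\in W}\KL(P_w\|P_v)\ge\frac16\log|W|$ for every $v$.
\end{lemma}

For the upper bounds, the minimax theorem lets us draw $w$ from a known, finitely supported prior. We view the counts as arriving in continuous time. A \emph{label} is a countably valued function of $w$ and the observations so far. We write $\mathsf H$ for Shannon entropy.

\begin{lemma}\label{lemQuiet}
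Let $\cF$ denote the observations so far and let $V$ be a label. For every $\Delta>0$ there is a nonrandom $u\le\Delta$ such that the observations $\cF'$ after further exposure $u$ satisfy
$$\E\,D\big(\E[w|V,\cF']\,\big\|\,\E[w|\cF']\big)\le \mathsf H(V|\cF)/\Delta .$$
\end{lemma}

The left side is the rate at which the counts reveal $V$. Only conditional means appear in it, so uncertainty about $w$ within a label costs nothing. If these means belong to the class, the counting condition applies to them.

\begin{lemma}\label{lemRank}
Let $0<\rho=\rho(\cS,\epsilon)<\infty$ and $v\in\conv\cS$. From any finite subset of $\cS$ one can select centers $c_1,c_2,\dots$ and give each point $x$ of the subset a rank $R(x)$ such that
$$d(x,c_{R(x)})\le2\epsilon,\qquad \log R(x)\le D(x\|v)/\rho .$$
\end{lemma}

We take the rank of the conditional mean as the new label. With $\Delta$ a large multiple of $1/\rho$, its entropy is at most a small fraction of the old entropy, plus one. After logarithmically many stages the rank equals $1$ with high probability, and we output the first center.

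In identification, the stages lose no accuracy. For a Euclidean loss, their errors add in quadrature. For sparse signals, a conditional mean with small conditional variance is again nearly sparse, which substitutes for convexity.

\section{Tightness of the Bounds}\label{TB}
We give four examples. The first shows that the logarithm in Theorem~\ref{thSupp} is needed.

\begin{proposition}\label{prLog}
For every $k\ge2$ there is a support recovery problem with $p=2k$, $\rho\ge1$ and $t^*\ge\log k$.
\end{proposition}

The second shows that RLP does not determine sample complexity.

\begin{proposition}\label{prPairs}
Let $n=p=k$, $\lambda_{0,i}=s$ and $\epsilon\le s/(8k)$. The best RLP constants of $A=I$ and $A'=\mathrm{diag}(1,k,\dots,k)$ are within a factor $4$ of each other. However, $t^*(k,\epsilon)\ge ks/(140\epsilon^2)$ for $A$, and $t^*(k,\epsilon)\le16s/\epsilon^2$ for $A'$.
\end{proposition}

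The third shows that, for the $\ell_2$ loss, counting only exactly sparse signals can be wrong by a polynomial factor.

\begin{proposition}\label{prTail}
For every $k\ge4$ there is a matrix with $p=k^2+1$ such that $t^*(\Gamma_k\cap\Theta_s,s/3)\ge\sqrt k/s$, while
$$\rho(\Gamma_{q}\cap\Theta_s,\epsilon)\ge \frac{c\,\epsilon^4}{s^3\log k}\quad\text{for all } q\le k^2/4,\ \epsilon\le s .$$
\end{proposition}

The fourth shows that neither decoder compared in \cite{MRS} attains our bounds.

\begin{proposition}\label{prML}
For every $p\ge2$ there is a matrix with $t^*(\Theta_s,s/3)\le612/s$ for the $\ell_2$ loss, and a $1$-sparse signal with $\|w^*\|_1=s$, with the following property. For every $t\le(p-1)/(4s)$, both ML and rescaled LASSO over $\Theta_s$ have error at least $s$ with probability at least $1/2$.
\end{proposition}

\section{Conclusions}
Likelihood perturbations do govern sparse Poisson recovery, provided that one counts the signals at each level of perturbation. The resulting constant determines the sample complexity of support recovery and of stable $\ell_2$ recovery for every matrix, with logarithmic slack.

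Three questions remain. We give no efficient way to compute $\rho$ or the decoders. We do not know the best powers of the logarithm for Euclidean losses. For general norms, we do not know whether the factor $\exp(C\sqrt{\log (eH)})$ can be made polylogarithmic.

\section{Appendix A}\label{AP}
\subsection{Useful Bounds}
The function $\phi$ is nonnegative, convex, lower semicontinuous and homogeneous of degree one. It satisfies the standard bounds
\begin{equation}\label{phi}
\max\Big\{(\sqrt x-\sqrt y)^2,\frac{(x-y)^2}{2\max(x,y)}\Big\}\le\phi(x,y)\le\frac{(x-y)^2}{y}.
\end{equation}
Let $h^2(w,w')=\sum_i(\sqrt{\lambda_i(w)}-\sqrt{\lambda_i(w')})^2$. By \eqref{phi} and the triangle inequality,
\begin{equation}\label{pair}
\max\{D(w\|v),D(w'\|v)\}\ge h^2(w,w')/4 .
\end{equation}

We use the following standard form of the minimax theorem. All our models are dominated by a $\sigma$-finite measure.

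\begin{lemma}\label{lemMinimax}
Fix a finite set of outputs. Suppose that for every finitely supported prior on a class, some decoder has average success probability at least $3/4$. Then one randomized decoder has success probability at least $3/4$ on the whole class.
\end{lemma}
\begin{proof}
Randomized decoders form a convex, weak-$*$ compact subset of a finite product of $L^\infty$ spaces. The success probability at each $w$ is linear and continuous on this set.

For finitely many signals, the attainable success vectors thus form a compact convex set. If it missed the set of vectors with all entries at least $3/4$, a separating hyperplane would give a prior that contradicts the hypothesis. The finite intersection property completes the proof.
\end{proof}

\begin{lemma}\label{lemMix}
Let $P,P'$ be mixtures of Poisson laws with rates in $[0,1]$, and let $x,x'$ be their means. Then $\KL(P\|P')\ge\phi(x,x')/400$.
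\end{lemma}
\begin{proof}
The case $x'=0$ is immediate. Suppose next that $x\le100x'$. For $|u|\le1/2$ we have $|e^u-1|\le2|u|$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we get
$$\log\E_{P'}e^{uy}=\log\E\, e^{\lambda(e^u-1)}\le x'(u+5u^2).$$
The variational formula for divergence gives $\KL(P\|P')\ge u(x-x')-5u^2x'$. Take $u=(x-x')/(200x')$ and apply \eqref{phi}.

Finally, let $x>100x'$. The event $\{y\ge1\}$ has probability at least $x/2$ under $P$ and at most $x'$ under $P'$. Hence
$$\KL(P\|P')\ge\phi(x/2,x')\ge\tfrac x4\log\tfrac{x}{x'}\ge\tfrac14\phi(x,x').$$
\end{proof}

\subsection{Proof of Lemma \ref{lemFano}}
Let $N=|W|\ge2$. The success events of the points of $W$ are disjoint, so one of them has probability at most $1/N$ under $P_v$. For the corresponding $w$, data processing gives
$$\KL(P_w\|P_v)\ge\tfrac34\log\tfrac{3N}4+\tfrac14\log\tfrac{N}{4(N-1)} .$$
For $N=2$, the right side exceeds $0.13>\frac16\log2$. For $N\ge3$, it is at least $\frac34\log N-0.57\ge\frac16\log N$. $\square$

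Since $\KL(P_w\|P_v)=tD(w\|v)$ in all our models, this proves the lower bounds in Theorems \ref{thSupp}--\ref{thRandom}.

\subsection{Proof of Lemma \ref{lemQuiet}}
Let $\cF_u$ denote the observations after further exposure $u$, including arrival times. The function $f(u)=\mathsf H(V|\cF_u)$ is finite, nonnegative and nonincreasing. Hence $\int_0^\Delta(-f')\le f(0)$, and there is $u\in(0,\Delta)$ at which $f$ is differentiable with $-f'(u)\le f(0)/\Delta$.

Condition on $\cF_u$. The label takes finitely many values $b$, with probabilities $\pi_b>0$. Put $m_b=\E[w|V=b,\cF_u]$ and $\bar m=\sum_b\pi_bm_b$. Let $Z=i$ if the interval $(u,u+\tau]$ contains exactly one arrival and it is at sensor $i$. Let $Z=0$ otherwise. Since $\lambda$ is affine and the prior is finitely supported, as $\tau\to0$,
$$\frac{\Pr\{Z=i|V=b\}}{\tau}\to\lambda_i(m_b),\quad \frac{\Pr\{Z=i\}}{\tau}\to\lambda_i(\bar m).$$
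The mutual information of $V$ and $Z$ under this conditional law is
$$I(V;Z)=\sum_b\pi_b\sum_{z=0}^n\phi\big(\Pr\{Z=z|V=b\},\Pr\{Z=z\}\big).$$
Drop the term $z=0$. Homogeneity and lower semicontinuity give
$$\liminf_{\tau\to0}I(V;Z)/\tau\ge\sum_b\pi_bD(m_b\|\bar m).$$
By data processing, $f(u)-f(u+\tau)\ge\E\, I(V;Z)$. Divide by $\tau$ and apply Fatou's lemma. $\square$

\subsection{Proof of Lemma \ref{lemRank}}
Scan the points in increasing order of $D(x\|v)$, breaking ties in a fixed way. If a point is within $2\epsilon$ of an existing center, give it the index of the first such center. Otherwise make it the next center and give it that index.

Suppose that $R(x)=r\ge2$. Then $\{c_1,\dots,c_r\}$ is separated, and each of its members has perturbation at most $D(x\|v)$ at $v$. The definition of $\rho$ gives $\rho\log r\le D(x\|v)$. $\square$

\subsection{The Construction in Stages}\label{constr}
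Let $\rho=\rho(\cS,\epsilon)$. If $\rho=0$, there is nothing to prove. If $\rho=\infty$, there is no separated pair, and our upper bounds hold without data. So assume $0<\rho<\infty$.

Fix a finitely supported prior on $\conv\cS$, an integer $J\ge1$, and an initial label $V_0=V_0(w)\in\{1,2,\dots\}$ with $\mathsf H(V_0)\le H$, where $H\ge1$. Put
$$\delta=2\epsilon,\qquad B=100H^{1/J},\qquad\Delta=B/\rho .$$
Later labels may also take a failure value $\bot$. Let $\cF_0$ be trivial and write $H_l=\mathsf H(V_l|\cF_l)$. Stage $l=1,\dots,J$ has three steps.

\begin{enumerate}
\item Apply Lemma~\ref{lemQuiet} to $V_{l-1}$ and $\cF_{l-1}$, obtaining $\cF_l$. Put $m_l=\E[w|V_{l-1},\cF_l]$ and $\bar m_l=\E[w|\cF_l]$.
\item Given $\cF_l$, \emph{retain} some of the possible values of $V_{l-1}$ other than $\bot$. The rule is specified in each application. It must ensure that $m_l\in\cS$ for every retained value.
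\item Apply Lemma~\ref{lemRank} to the retained conditional means, with $v=\bar m_l$. If the actual value of $V_{l-1}$ is retained, let $V_l$ be the rank of $m_l$ and let $z_l$ be its center. Otherwise let $V_l=\bot$.
\end{enumerate}

The list of centers is a function of $\cF_l$. Thus $z_l$ is a function of $(V_l,\cF_l)$, and $V_l$ is a function of $(V_{l-1},\cF_l)$. Also, $d(m_l,z_l)\le\delta$ when $V_l\ne\bot$.

The decoder outputs the first center of stage $J$, or an arbitrary point if there is none. This output equals $z_J$ when $V_J=1$. It uses exposure at most $J\Delta$. The arrival times can be simulated from the counts in \eqref{model}, since they are independent and uniform given the counts.

Lemmas \ref{lemQuiet} and \ref{lemRank} give
\begin{equation}\label{logrank}
\E[\log V_l;\,V_l\ne\bot]\le\frac{\E D(m_l\|\bar m_l)}{\rho}\le \frac{H_{l-1}}B .
\end{equation}
Apply Gibbs' inequality with weight $r^{-2}$ on rank $r$ and weight $1$ on $\bot$. Since $\log(1+\pi^2/6)<1$,
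$$H_l\le\mathsf H(V_l)\le 2H_{l-1}/B+1 .$$
Hence $H_{J-1}\le(2/B)^{J-1}H+2$. As $(2/B)^JH=50^{-J}$, it follows that $H_{J-1}/B\le0.03$. Markov's inequality and \eqref{logrank} now yield
\begin{equation}\label{rankone}
\Pr\{V_J\notin\{1,\bot\}\}\le0.03/\log2<1/8 .
\end{equation}

For Euclidean losses we control the accuracy as follows.

\begin{lemma}\label{lemEuc}
Let the seminorm be Euclidean, and let $w$ be within $\delta$ of a point determined by $V_0$. At stage $l$, retain exactly the values other than $\bot$ for which
\begin{equation}\label{retain}
\E\big[\|w-m_l\|^2\,\big|\,V_{l-1},\cF_l\big]\le16J\delta^2 .
\end{equation}
Suppose that \eqref{retain} implies $m_l\in\cS$. Then the output is within $5\sqrt J\delta$ of $w$ with probability at least $3/4$.
\end{lemma}
\begin{proof}
Define
\begin{align*}
f_l&=\E[\|w-m_l\|^2;\,V_{l-1}\ne\bot],\\
g_l&=\E[\|w-m_l\|^2;\,V_l\ne\bot].
\end{align*}
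Conditional means minimize the mean squared error, so $f_1\le\delta^2$. Since $z_l$ is a function of $(V_l,\cF_l)$, the same fact gives
\begin{align*}
f_{l+1}&\le\E[\|w-z_l\|^2;\,V_l\ne\bot]\\
&=g_l+\E[\|m_l-z_l\|^2;\,V_l\ne\bot]\le g_l+\delta^2 .
\end{align*}
The cross term vanishes because $m_l$, $z_l$ and $V_l$ are functions of $(V_{l-1},\cF_l)$. By the retention rule,
$$f_l-g_l\ge16J\delta^2\Pr\{V_{l-1}\ne\bot,\ V_l=\bot\}.$$
Summing over $l$ gives $g_J+16J\delta^2\Pr\{V_J=\bot\}\le J\delta^2$. By Markov's inequality,
$$\Pr\{V_J=\bot\ \text{ or }\ \|w-m_J\|>4\sqrt J\delta\}\le1/16 .$$
Combine this with \eqref{rankone} and $\|m_J-z_J\|\le\delta$.
\end{proof}

\subsection{Proof of Theorem \ref{thSupp}}
Fix a finitely supported prior on $\cS$. Let $V_0$ be the index of the cell, $H=\max(1,\log M)$ and $J=L_1$. Retain every value.

We claim that $(V_l,\cF_l)$ determines the cell of $w$. Suppose that this holds for $l-1$. Then $m_l$ is an average of points in the cell of $w$, so it lies in that cell by convexity. In particular, $m_l\in\cS$. Since $d(m_l,z_l)=0$, the center $z_l$ lies in the same cell, and the claim follows for $l$.

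By \eqref{rankone}, the output is in the correct cell with probability at least $7/8$. The exposure is at most $100eL_1/\rho$. Lemma~\ref{lemMinimax} completes the proof. $\square$

\subsection{Proof of Theorem \ref{thL2}}
Take $J=L_2$ and $\cS=\cS(k',\epsilon)$, whose convex hull is $\Theta_s$. Fix a finitely supported prior on $\cS(k,12\sqrt J\epsilon)$. Every signal in this class has $\tail_k(w)\le\eta$, where $\eta=6\sqrt{kJ}\,\delta$.

\emph{The initial label.} Let $q=144kJ$. Each entry of $w$ after the $k+q$ largest is at most $\eta/q$. These entries therefore have $\ell_2$ norm at most $\eta/\sqrt q=\delta/2$. On each support of size $\min(p,k+q)$, take a $\delta/2$-net of the Euclidean ball of radius $s$. Together these nets cover the class at radius $\delta$ with at most $e^H$ points, where
$$H=145kJ\log\big(ep(1+4s/\delta)\big).$$
Let $V_0$ index the nearest net point. The choice of $J$ gives $H^{1/J}\le C$.

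\emph{Retained means are nearly sparse.} Condition on $\cF_l$ and on a value of $V_{l-1}$ that satisfies \eqref{retain}. Some signal $w^\circ$ in the support of this conditional law has $\|w^\circ-m_l\|_2^2\le16J\delta^2$. Then $\E\|w-w^\circ\|_2^2\le32J\delta^2$ under the conditional law.

Let $S$ and $T$ index the $k$ largest entries of $w$ and $w^\circ$, respectively. Then
\begin{align*}
\|w_{T^c}\|_1&\le\|w_{S^c}\|_1+\|w^\circ_{S\setminus T}\|_1+\|(w-w^\circ)_{S\setminus T}\|_1\\
&\le2\eta+\sqrt k\,\|w-w^\circ\|_2 .
\end{align*}
Taking the conditional expectation gives
$$\tail_k(m_l)\le(12+\sqrt{32})\sqrt{kJ}\,\delta\le36\sqrt{kJ}\,\epsilon=\sqrt{k'}\epsilon .$$
Thus $m_l\in\cS(k',\epsilon)$, and Lemma~\ref{lemEuc} applies.

Round the output to a fixed finite $\delta$-net of $\Theta_s$. The error is then at most $6\sqrt J\delta=12\sqrt J\epsilon$ with probability at least $3/4$. The exposure is at most $CJ/\rho(k',\epsilon)$. Apply Lemma~\ref{lemMinimax}. $\square$

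\subsection{Proof of Theorem \ref{thConvex}}
Take $\cS=\cC$, and let $V_0$ index a ball of the cover that contains $w$. All conditional means lie in $\cC$. We again round the output to a fixed finite $\delta$-net of $\cC$. The Euclidean case follows from Lemmas \ref{lemEuc} and \ref{lemMinimax}.

For a general seminorm, retain every value. Let $d_l$ bound the diameter of the support of $w$ given $(V_l,\cF_l)$. We may take $d_0=2\delta$. Further observations can only shrink this support, so $\|w-m_l\|\le d_{l-1}$ and $\|w-z_l\|\le d_{l-1}+\delta$. We may therefore take
$$d_l=2d_{l-1}+2\delta=(2^{l+2}-2)\delta .$$
When $V_J=1$, the rounded output has error at most $d_{J-1}+2\delta=2^{J+2}\epsilon$. Apply \eqref{rankone} and Lemma~\ref{lemMinimax}. $\square$

\subsection{Proof of Corollaries \ref{corTransfer} and \ref{corRisk}}
Under the hypotheses of Corollary~\ref{corTransfer}, Lemma~\ref{lemFano} shows that the relevant $\rho$ is at least $1/(6t)$. The constructions for Theorems \ref{thSupp} and \ref{thL2} then give the conclusions. The Gaussian example satisfies the hypothesis by \eqref{phi}.

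For Corollary~\ref{corRisk}, let $R\ge1$ and $v\in\cC$. The map $w\mapsto v+(w-v)/R$ sends $\cC$ into itself and divides distances by $R$. By convexity, it divides $D(w\|v)$ by at least $R$. Hence
$$\rho(\cC,R\epsilon)\ge R\rho(\cC,\epsilon).$$
In particular, $\epsilon_F(t)>0$.

Let $\epsilon>\epsilon_F(t)$, so that $\rho(\cC,\epsilon)\ge1/(6t)$. Put $R=600JH^{1/J}$ and apply Theorem~\ref{thConvex} at $R\epsilon$. Exposure $t$ then suffices for accuracy $2^{J+2}R\epsilon$, and for accuracy $12\sqrt JR\epsilon$ in the Euclidean case. Choose $J=\lceil\sqrt{\log(eH)}\rceil$ and $J=\lceil\log(eH)\rceil$, respectively, and let $\epsilon$ decrease to $\epsilon_F(t)$. The lower bound is Lemma~\ref{lemFano}. $\square$

\subsection{Proof of Theorem \ref{thRandom}}
The observation model enters Section~\ref{constr} only through Lemma~\ref{lemQuiet}. We show that this lemma holds for integer $\Delta$, with its right side multiplied by $\kappa$.

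Let $X_1,X_2,\dots$ be the new observations. By the chain rule, some integer $0\le u<\Delta$ satisfies
$$I(V;X_{u+1}\,|\,\cF,X_1,\dots,X_u)\le\mathsf H(V|\cF)/\Delta .$$
Let $\cF'=(\cF,X_1,\dots,X_u)$, $m=\E[w|V,\cF']$ and $\bar m=\E[w|\cF']$.

In model (b), the laws of $X_{u+1}$ given $(V,\cF')$ and given $\cF'$ are $\lambda(m)$ and $\lambda(\bar m)$. The information above therefore equals $\E D(m\|\bar m)$.

In model (a), the next sensor is independent of $(w,\cF')$. Condition on it, and keep each of its arrivals independently with probability $1/\Lambda$, where $\Lambda=\max(1,\lambda_{\max})$. The two conditional laws of the thinned count are Poisson mixtures with rates in $[0,1]$. Their means are $(\lambda_0+a^\top m)/\Lambda$ and $(\lambda_0+a^\top\bar m)/\Lambda$. By data processing and Lemma~\ref{lemMix}, the information is at least $\E D(m\|\bar m)/(400\Lambda)$.

Now run the construction with $\Delta=\lceil\kappa B/\rho\rceil$. A separated pair and its midpoint show that $\rho\le2\Lambda$ in model (a) and $\rho\le1$ in model (b). Hence $\kappa B/\rho\ge1$ and $\Delta\le2\kappa B/\rho$. $\square$

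\subsection{Proofs of the Propositions}
{\it Proof of Proposition \ref{prLog}:}
Take $\lambda_0=0$, $\theta=1$ and $s=k$, so that the signals are the indicators of $k$-sets. Split the $2k$ coordinates into $k$ pairs. Use one sensor of rate $w_j$ for each coordinate, and one of rate $40k(w_j+w_{j'})$ for each pair $\{j,j'\}$.

Let $W$ be separated. If two of its members differ in some pair sum, then \eqref{pair} gives
$$\max_{w\in W}D(w\|v)\ge10k(\sqrt2-1)^2\ge2k\log2\ge\log|W| .$$
Otherwise, only pairs with sum one vary over $W$. The average of $D(w\|v)$ over $W$ is smallest when $v$ is the centroid $x$, where it equals $\sum_jx_j\log(1/x_j)$. This is the sum of the entropies of the pairs under the uniform law on $W$. It is therefore at least $\log|W|$. So $\rho\ge1$.

Now choose one coordinate uniformly and independently from each pair. The pair sensors carry no information. Each choice remains unseen with probability $e^{-t}$, so the best success probability is $(1-e^{-t}/2)^k$. For $t\le\log k$, this is at most $e^{-1/2}<3/4$. $\square$

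{\it Proof of Proposition \ref{prPairs}:}
By \eqref{phi}, both matrices satisfy $D(w\|v)\ge\|w-v\|_2^2/(4s)$. Both also satisfy $D(w\|v)\le\|w-v\|_2^2/s$ when only the first coordinate changes. This compares the RLP constants.

For $A'$, the unbiased estimate of each coordinate from its own sensor has total mean squared error at most $4s/t$. Markov's inequality gives the upper bound.

For $A=I$, the ball of radius $4\epsilon$ around $v=\frac{s}{2k}\mathbf 1$ lies in $\Theta_s$. By a volume comparison, it contains a separated set of size at least $2^k$. On this ball $D(w\|v)\le16\epsilon^2/s$. Lemma~\ref{lemFano} gives the lower bound. $\square$

{\it Proof of Proposition \ref{prTail}:}
Take $n=k^2$ and $\lambda_i(w)=w_i+w_0/n$, where $w=(w_0,\dots,w_n)$. We use the birthday argument from uniformity testing \cite{Pan}. Compare $w=se_0$ with the random signal $\frac sk\sum_{l=1}^ke_{j_l}$, where the $j_l$ are independent and uniform in $\{1,\dots,n\}$.

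The total count is $\Poisson(ts)$ in both cases. In the second case, each arrival picks one of the $k$ summands. Given that no summand is picked twice, the sensors hit are independent and uniform, as in the first case. The total variation distance is thus at most $(ts)^2/(2k)$. Accuracy $s/3$ requires it to be at least $1/2$, so $t\ge\sqrt k/s$.

Next let $w,w'\in\Gamma_q\cap\Theta_s$ and $u=w-w'$. At least $n/2$ sensors lie outside both supports, so $h^2(w,w')\ge u_0^2/(8s)$. All rates are at most $s$, so also $h^2(w,w')\ge\sum_{i\ge1}(u_i+u_0/n)^2/(4s)$. Together these give $\|u\|_2^2\le32s\,h^2(w,w')$.

By \eqref{pair}, each separated $W$ with $|W|\ge2$ has $\max_WD(w\|v)\ge\epsilon^2/(32s)$. Maurey's sampling argument covers $\Theta_s$ by $(p+1)^{\lceil s^2/\epsilon^2\rceil}$ balls of radius $\epsilon$, and this number bounds $|W|$. The bound on $\rho$ follows. $\square$

{\it Proof of Proposition \ref{prML}:}
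Let $N=p-1$ and $w=(w_0,\dots,w_N)$. Take
$$\lambda_i(w)=\frac{w_0}N+\frac{w_i}2\quad(i\le N),\qquad\lambda_{N+1}(w)=\frac12\sum_{j\ge1}w_j .$$
The estimates $\widehat w_0=(\sum_{i\le N}y_i-y_{N+1})/t$ and $\widehat w_j=2(y_j/t-\widehat w_0/N)$ are unbiased. Their total mean squared error is at most $17s/t$. Markov's inequality gives $t^*(\Theta_s,s/3)\le612/s$.

Let $w^*=se_0$, so that $y_{N+1}=0$. If $ts\le N/4$, the number $Y$ of sensors with a positive count is below $N/2$ with probability at least $1/2$. Up to additive constants, ML minimizes $\sum_i(t\lambda_i-y_i\log\lambda_i)$, and rescaled LASSO minimizes $\sum_i(t\lambda_i+y_i^2/(t\lambda_i))$. If $Y=0$, both output zero.

Suppose that $1\le Y<N/2$ and that a candidate has $w_0>0$. Move this mass in equal parts to the coordinates of the $Y$ sensors with positive counts. The $\ell_1$ norm and the total rate do not change. The rate of each of these sensors increases by $w_0/(2Y)-w_0/N>0$, so both objectives strictly decrease. Hence every minimizer has $\widehat w_0=0$, and its error is at least $s$. $\square$

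\end{document}
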